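# REPLICATING EVERY STEP IS NOT REPLICATING THE RUN: A THREE-QUARTERS LIMIT AND A CAPABILITY THRESHOLD IN NOISELESS LEAST SQUARES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

If selected data reproduce the first-order effect of every candidate on $K$ capabilities, at every parameter value, do they also reproduce training on the pool? We answer this for gradient flow on noiseless least squares with $n$ parameters, raw-gradient payoffs, and convex quadratic capabilities that jointly identify the true parameter. Progress is the drop in squared parameter error. Trained $C\ge1$ times as long, such a selection always secures a share $1-1/(4C)$ of the pool's progress, which is three quarters at equal cost. As $K/n\to0$, this share is the best possible for *every* family of capabilities, whatever curriculum is used on the selected data. As $K/n\to\infty$, Gaussian instance-level capabilities raise the share at equal cost to one. Matching, at equal cost, every run that at most halves the distance to the true parameter takes $\Theta(n)$ capabilities. An individual capability can fare much worse than the parameter error, and with label noise no positive share is guaranteed.

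## 1 INTRODUCTION

Influence-based selection judges an example by a small change to training (Koh & Liang, 2017; Pruthi et al., 2020; Xia et al., 2024), and the chosen data are then used for many steps. Anonymous (2027) give this practice a precise notion of redundancy for several capabilities. A selected set is *complete* if each candidate is matched, on all capabilities and to first order, by a mixture of selected examples that costs no more. Their Theorem 3 turns completeness into a comparison of single updates. In their experiments that comparison soon loses its predictive value, even on convex heads whose payoff rankings hardly move. We ask how much of it any theorem can carry over to a training run.

To exclude stale payoffs as the cause, we assume that the selected set is complete at *every* parameter value. In a finite market this would settle the matter, since completeness of each one-period submarket gives completeness over many periods (Pliska, 1997). For training it does not. **In noiseless least squares, the worst-case value of completeness over a run depends on the ratio of capabilities to parameters.**

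We prove three findings for gradient flow with raw-gradient payoffs and quadratic capabilities (Section 3).

- **With few capabilities, the limit is three quarters.** A set that is complete everywhere secures $3/4$ of the drop in squared parameter error of any run on the pool. Against pool runs with constant weights it secures $0.770\ldots$. Both constants are exact for one capability, and asymptotically exact for every family of $K=o(n)$ capabilities (Theorem 1).
- **Linearly many capabilities are necessary and sufficient to close the gap.** With $K=O((n/\varepsilon)\log(2/\varepsilon))$ Gaussian validation examples, each its own capability, the selected data match any run at equal cost until its distance to the true parameter has shrunk by a factor $\varepsilon$ (Theorem 2). For $\varepsilon=1/2$, no family of $o(n)$ capabilities achieves this at any bounded multiple of the cost (Theorem 1(c), Corollary 1).
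- **The three quarters do not extend to single capabilities or noisy labels.** A capability of condition number $\kappa$ can remain a factor $(\kappa+1)^2/(4\kappa)$ worse forever, and this factor is sharp (Theorem 3). Label noise makes the guaranteed share zero (Proposition 1).

The main difficulty is that the lower bound must hold for arbitrary capabilities, however they were designed. We use the degree of an algebraic variety to find an interaction between two directions that all capability prices nearly miss.

## 2 RELATED WORK

**Influence over many steps.** Schioppa et al. (2023) and Wang et al. (2024) show how the effect of an example depends on the subsequent trajectory. Lessard et al. (2019) treat teaching a least-squares learner as optimal control and find that greedy teaching (Liu et al., 2017) can be far from optimal. Das et al. (2026) show that short look-ahead is suboptimal for data mixing. These works concern an estimator or a policy. Our lower bounds concern the selected *set* and hold for its best policy.

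**Matching gradients.** GRAD-MATCH (Killamsetty et al., 2021) matches an aggregate gradient, and instance-level rules keep one payoff per validation example (Dai et al., 2025; Nayak et al., 2026). Nganjimi et al. (2026) identify a span restriction in trajectory matching. The closest work is Anonymous (2027), from which we take payoffs, prices and completeness. We know of no earlier multi-step guarantee from completeness, or bound on the number of capabilities that one requires.

Table 1: **What completeness implies.** The last three rows are for noiseless least squares.

| Result | Completeness assumed | Horizon | Conclusion |
|---|---|---|---|
| Anonymous (2027), Thm. 3(a) | at one point | one step | each capability matched to first order |
| Thm. 1 | everywhere | any | share $3/4$, optimal if $K=o(n)$ |
| Thm. 2 | everywhere, $K\gg n$ Gaussian | any | share $1-o(1)$ |
| Thm. 3 | everywhere | unlimited | sharp factor for one capability |

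**Tools.** The constant $1/0.770\ldots=1.298\ldots$ arises in the comparison of gradient flow with ridge regression by Ali et al. (2019), and our bound for constant weights uses the same scalar inequalities. The hull in Lemma 1 is the design set of Elfving (1952). Lemma 2 bounds a supremum through moments and the dimension of a polynomial space, in the spirit of Barvinok (2002). Lemma 4 is a known fact about random hyperplanes (Jacques et al., 2013; Bilyk & Lacey, 2015), which we prove to fix its constants.

## 3 FROM ONE STEP TO A RUN

**Payoffs.** Let $n\ge2$. Each example $z$ of a finite pool $D$ has features $x_z\in\mathbb R^n$ and unit cost. Labels are exactly linear in the features, and we place the true parameter at the origin. The training loss is then $\frac12\langle x_z,\theta\rangle^2$.

A *family* $\mathbf H=(H_1,\dots,H_K)$ consists of matrices $H_k\succeq0$ whose mean $\bar H$ is positive definite. Capability $k$ has loss $L_k(\theta)=\frac12\theta^\top H_k\theta$. The payoff of $z$ is the inner product of its gradient with $\nabla L_k$:

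$$r_k(z;\theta)=\langle x_z,\theta\rangle\,\langle x_z,H_k\theta\rangle .$$

For nonempty $S\subseteq D$, write $W(S)=\{w\in\mathbb R^S_{\ge0}:\sum_iw_i\le1\}$ and $M_w=\sum_iw_ix_ix_i^\top$.

**Definition 1 (Everywhere completeness).** $S$ is *everywhere complete* for $D$ if, for all $\theta\in\mathbb R^n$ and $z\in D$, some $w\in W(S)$ satisfies $\sum_iw_i\,r(i;\theta)\ge r(z;\theta)$ coordinatewise.

In the terms of Anonymous (2027), no candidate has a positive arbitrage gap at any $\theta$, for any price cap. By the minimax theorem, an equivalent condition is

$$q^\top r(z;\theta)\le\max\Big\{0,\ \max_{i\in S}q^\top r(i;\theta)\Big\}\quad\text{for all }\theta,\ z\in D\text{ and prices }q\ge0. \tag{1}$$

**Definition 2 (Runs, progress, share).** A *run* on $S$ of length $T$ solves $\dot\theta=-M_{w(t)}\theta$ from a start $\theta_0$, for measurable $w:[0,T]\to W(S)$. Its *progress* is

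$$\|\theta_0\|^2-\|\theta(T)\|^2=2\int_0^T\theta^\top M_{w(t)}\theta\,dt\ \ge0. \tag{2}$$

Let $\Delta_S(\theta_0,T)$ be the supremum of the progress over such runs. For $C\ge1$, the *guaranteed share* is

$$\sigma(\mathbf H,C)=\inf\ \Delta_S(\theta_0,CT)/\Delta .$$

The infimum is over pools $D$, everywhere complete sets $S$, and runs on $D$ with any start $\theta_0$, length $T$ and progress $\Delta>0$. Restricting the run on $D$ to constant weights defines $\sigma_{\rm fix}(\mathbf H,C)$.

We write $y(t)$ for the run on the pool and $\pi(t)$ for its weights. Compared runs always have the same start. When $\bar H=I$, progress is twice the drop in mean capability loss. Training preconditioned by $\bar H^{-1}$ reduces to this case under $\theta\mapsto\bar H^{1/2}\theta$.

### 3.1 How much of a run does completeness secure?

Put

$$s(C)=1-\frac1{4C},\qquad s_{\rm fix}(C)=\inf_{t>0}\frac{Ct}{(1+Ct)(1-e^{-t})},\qquad \zeta_{K,n}=9\sqrt{\frac Kn\ln\frac{en}K}.$$

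Thus $s(1)=3/4$ and $s_{\rm fix}(1)=0.770\ldots$.

**Theorem 1 (Guarantee, tightness and cost).** *Let $C\ge1$.*

(a) Guarantee. *Every family has $\sigma(\mathbf H,C)\ge s(C)$ and $\sigma_{\rm fix}(\mathbf H,C)\ge s_{\rm fix}(C)$. Constant weights on $S$ suffice.*

(b) Tightness. *For each $\xi>0$ there is $c=c(C,\xi)>0$ such that every family with $K\le cn$ has*

$$\sigma(\mathbf H,C)\le s(C)+\xi,\qquad \sigma_{\rm fix}(\mathbf H,C)\le s_{\rm fix}(C)+\xi .$$

*If the $H_k$ are positive definite and have a common eigenvector, as when $K=1$, both bounds in (a) are equalities for all $K$ and $n\ge2$.*

(c) Cost of catching up. *For every family with $K\le n$, there are a pool, an everywhere complete $S$, and a pool run of length $T$ with $\|y(T)\|\ge\|\theta_0\|/2$, such that any run on $S$ with at least as much progress has length at least $T/(5\zeta_{K,n})$.*

Part (a) does not depend on the horizon, the dimension or the conditioning. Part (b) shows that neither recomputing payoffs nor optimizing the curriculum improves it. Splitting capabilities into subtasks does not improve it asymptotically either, as long as there are $o(n)$ of them.

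### 3.2 How many capabilities are enough?

**Theorem 2 (Replication of runs).** *Let $K\ge n$ satisfy $\varepsilon:=24\frac nK\ln\frac{eK}n\le1$. Let $H_k=h_kh_k^\top$ for independent standard Gaussian vectors $h_k$. With probability at least $1-e^{-n}$, the following holds for all pools, everywhere complete sets $S$ and pool runs $y$. Some run $\theta$ on $S$ of the same length satisfies*

$$\theta(t)\in\operatorname{conv}\big(\{y(t)\}\cup\mathcal B\big)\ \text{ for all }t,\qquad \mathcal B=\{\theta:\|\theta\|\le\varepsilon\|\theta_0\|\}.$$

*Hence $L(\theta(t))\le\max\{L(y(t)),\max_{\mathcal B}L\}$ for every convex $L:\mathbb R^n\to\mathbb R$, and $\sigma(\mathbf H,1)\ge1-\varepsilon^2$.*

Call a family *faithful* if every everywhere complete set can match, at equal length, the progress of every pool run with $\|y(T)\|\ge\|\theta_0\|/2$.

**Corollary 1 (Threshold).** *The least size of a faithful family in dimension $n$ is $\Theta(n)$. It lies between $n/25000$ and $330n$.*

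Indeed, $K\le n/25000$ gives $\zeta_{K,n}<1/5$ in Theorem 1(c), and $K=330n$ gives $\varepsilon<1/2$ in Theorem 2.

### 3.3 Single capabilities and noisy labels

**Theorem 3 (One capability).**

(a) Guarantee. *Let $H_k\succ0$ have condition number $\kappa$, and let $S$ be everywhere complete. For every pool run $y$ and $C\ge1$, the run on $S$ from Theorem 1(a) satisfies*

$$L_k(\theta(CT))\le\frac{(\kappa+1)^2}{4\kappa}\,L_k(y(T))+\frac{\kappa}{4C}\,L_k(\theta_0).$$

(b) Tightness. *For every $\kappa>1$ there is an instance with $n=|D|=4$, an everywhere complete $S$, and two capabilities of condition number $\kappa$ with $\bar H\propto I$, as follows. The start has $L_1(\theta_0)\le\frac{\kappa+1}4+8$. Every run on $S$, of any length, keeps $L_1\ge\frac{\kappa+1}4$. Runs on $D$ bring $L_1$ arbitrarily close to $\frac\kappa{\kappa+1}$.*

So the first coefficient in (a) cannot be lowered as $C\to\infty$. For large $\kappa$, the pool in (b) removes almost all of the first capability's loss, and the selected data remove almost none.

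**Proposition 1 (Label noise).** *Allow arbitrary labels in the squared training losses, with payoffs and runs defined by their gradients. Let $n=2$, $K=1$ and $H_1=I$. For every $\alpha\in(0,\frac12]$ there are a pool, an everywhere complete $S$ and a start such that a pool run makes progress at least $\alpha$, while no run on $S$ of any length makes more than $3\alpha^2$.*

## 4 AN EXAMPLE: CHECKING THE LIMIT BY HAND

Take $n=2$, $K=1$ and $H_1=I$, so that an example with features $x$ has payoff $\langle x,\theta\rangle^2$. Select $x_1=(101,0)$ and $x_2=(0,0.101)$. The remaining candidate is

$$x_z=(1,\,0.1)=\tfrac1{101}x_1+\tfrac{100}{101}x_2 .$$

By Jensen's inequality, these same weights replicate $z$ at every $\theta$.

Start at $\theta_0=(0.2,1)$ and train for unit time. Training on $z$ makes progress $0.09(1-e^{-2.02})/1.01>0.0772$. A run on $S$ can at best erase the first coordinate and shrink the second at rate $0.101^2$. Its progress is at most $0.04+1-e^{-2\cdot0.101^2}<0.0602$. The share is below $0.78$, within $0.01$ of the worst case for constant weights.

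Error in the first coordinate enlarges the residual of $z$, and that residual moves the slow second coordinate. The example $x_1$ earns a large payoff from the same error but does nothing for the slow coordinate. The payoff cannot distinguish these two effects. Lemmas 2 and 3 show that any $o(n)$ capabilities have a similar weakness in some plane.

## 5 DISCUSSION, LIMITATIONS AND CONCLUSION

**Discussion.** Anonymous (2027) attribute the short horizon on convex heads to the first-order model of learning. Our results make a worst-case version of this claim exact: a loss remains even when completeness never expires. They also give capability granularity a scale, namely the number of parameters. At that scale a payoff vector is as long as a gradient.

**Limitations.** (i) We treat gradient flow, least squares and raw gradients. The results do not cover cosine payoffs or logistic heads, and they do not explain the horizon measured on those. (ii) The hard pools contain examples of very different norms, and the compactness argument for Theorem 1(b,c) gives no bound on their size. (iii) Everywhere completeness makes the lower bounds strong but is a demanding hypothesis for the guarantees. We do not claim that small sets satisfy it. (iv) We have not optimized the constants of Corollary 1. We do not know whether the rate in Theorem 1(c), or the dependence on $\varepsilon$ in Theorem 2, is optimal.

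**Conclusion.** In noiseless least squares, replicating every step on $o(n)$ capabilities guarantees three quarters of a run's progress at equal cost, and asymptotically no more. A better guarantee requires a number of capabilities proportional to the number of parameters.

## AI USE STATEMENT

An AI system derived the results and wrote this paper. No experiments were run, and the proofs have not been machine-checked.

## A PROOFS

By (2), the norm never increases along a run on noiseless data.

### A.1 Proof of Theorem 1(a)

**Lemma 1.** *If $S$ is everywhere complete, then each $z\in D$ has $x_z\in\operatorname{conv}\{\pm x_i:i\in S\}$. Hence $x_zx_z^\top\preceq M_{w^z}$ for some $w^z\in W(S)$.*

*Proof.* Otherwise some $p$ has $\langle x_z,p\rangle>\max_{i\in S}|\langle x_i,p\rangle|$. For $\lambda>0$ put $\theta_\lambda=(\lambda I+\bar H)^{-1}p$, so that $\bar H\theta_\lambda=p-\lambda\theta_\lambda$. The mean payoff of features $x$ at $\theta_\lambda$ is

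$$\frac{t(\langle x,p\rangle-t)}{\lambda}\le\frac{\langle x,p\rangle^2}{4\lambda},\qquad t=\langle x,\lambda\theta_\lambda\rangle,$$

with equality when $t=\langle x,p\rangle/2$.

The vector $\lambda\theta_\lambda$ tends to $0$ as $\lambda\to0$ and to $p$ as $\lambda\to\infty$. So equality holds for $x_z$ at some $\lambda$. There the mean payoff of $z$ is positive and exceeds that of every $i\in S$, contradicting (1).

Therefore $x_z=\sum_i\pm w_i^zx_i$ for some signs and some $w^z\in W(S)$. Cauchy–Schwarz gives $\langle x_z,\theta\rangle^2\le\sum_iw^z_i\langle x_i,\theta\rangle^2$ for all $\theta$. □

Given a pool run with progress $\Delta$, set $w=\frac1T\int_0^T\sum_z\pi_z(t)w^z\,dt$. Then $w\in W(S)$ and $\int_0^TM_{\pi(t)}dt\preceq TM_w$. The run with these constant weights ends at $\theta=e^{-CTM_w}\theta_0$. Let $m=(T\theta^\top M_w\theta)^{1/2}$. We have

$$\langle\theta,\theta_0-\theta\rangle=\theta^\top(e^{CTM_w}-I)\theta\ge Cm^2 .$$

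By Cauchy–Schwarz and (2),

$$\langle\theta,\theta_0-y(T)\rangle=\int_0^T\theta^\top M_{\pi(t)}y(t)\,dt\le m\sqrt{\Delta/2}.$$

Subtracting and maximizing over $m$ gives

$$\|\theta\|^2\le\langle\theta,y(T)\rangle+\frac{\Delta}{8C}. \tag{3}$$

Since $2\langle\theta,y(T)\rangle\le\|\theta\|^2+\|y(T)\|^2$, it follows that $\|\theta\|^2\le\|y(T)\|^2+\Delta/(4C)$. The progress on $S$ is thus at least $s(C)\Delta$.

If $\pi$ is constant, then $M_\pi\preceq M_w$. Let $f(t)=1-(1+Ct)^{-1}$. For $t\ge0$ we have $1-e^{-Ct}\ge f(t)\ge s_{\rm fix}(C)(1-e^{-t})$. Inversion reverses the order of positive definite matrices, so

$$I-e^{-2CTM_w}\succeq f(2TM_w)\succeq f(2TM_\pi)\succeq s_{\rm fix}(C)\,(I-e^{-2TM_\pi}).$$

Evaluating these quadratic forms at $\theta_0$ proves the second bound. □

### A.2 A direction that all prices nearly miss

Let $\mathcal H=\{q_0I+\sum_kq_kH_k:\ q_0>0,\ q_k\ge0\}$. For a unit vector $u$, let $P=I-uu^\top$.

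**Lemma 2.** *If $K\le n$, then for every unit $u$ there is a unit $v\perp u$ with*

$$|\langle v,H^{-1}u\rangle|\le\zeta_{K,n}\,\|PH^{-1}u\|\qquad\text{for all }H\in\mathcal H .$$

We use two published results over $\mathbb C$.

- A system of $d+d'$ bilinear equations on $\mathbb P^d\times\mathbb P^{d'}$ has at most $\binom{d+d'}d$ isolated solutions. This is the multihomogeneous Bézout bound (Morgan & Sommese, 1987).
- On an irreducible projective variety $Y$ of dimension $d$, the forms of degree $m\ge1$ restrict to a space of dimension at most $\deg Y\cdot\binom{m+d}d$ (Chardin, 1989; see also Sombra, 1996).

*Proof. Step 1: degree.* For $q\in\mathbb P^K$ write $H(q)=q_0I+\sum_kq_kH_k$. Where $\det H(q)\ne0$, let $f(q)=[H(q)^{-1}u]\in\mathbb P^{n-1}$. The Zariski closure $Y$ of the image is irreducible, of dimension $d\le K$.

Choose a $d$-dimensional projective subspace $Q$ through a point where the differential of $f$ has rank $d$, complementary to its kernel. Then $f|_Q$ is dominant onto $Y$ and generically finite. A generic subspace $\Lambda\subseteq\mathbb P^{n-1}$ of codimension $d$ meets $Y$ in $\deg Y$ distinct points, each with a finite nonempty fibre under $f|_Q$.

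Consider the $n-1$ bilinear equations $PH(q)\theta=0$ on $Q\times\Lambda$. On the open set $\det H(q)\neq0$ they say exactly that $[\theta]=f(q)$. So that open set contains finitely many solutions, and at least $\deg Y$ of them. These solutions are isolated, which gives

$$\deg Y\le\binom{n-1}d\le(en/K)^K .$$

*Step 2: dimension.* Let $\Omega$ be the closure of the set of unit vectors $PH^{-1}u/\|PH^{-1}u\|$, over $H\in\mathcal H$ with nonzero denominator. If $\Omega$ is empty, any $v\perp u$ works. Otherwise put $j=\lceil K\ln(en/K)\rceil\ge K$. Let $N$ be the dimension of the space of real forms of degree $2j$ restricted to $\Omega$. Forms independent on $\Omega$ remain independent on $Y$ after composition with $P$. Hence

$$N\le\deg Y\binom{2j+d}{d}\le e^j\binom{3j}j\le(27e/4)^j .$$

*Step 3: a random direction.* Take a basis $f_1,\dots,f_N$ of this space and points $p_1,\dots,p_N\in\Omega$ maximizing $|\det(f_i(p_l))|$. By Cramer's rule, the Lagrange basis at these points is bounded by $1$ on $\Omega$. So for every $v$,

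$$\max_{p\in\Omega}\langle v,p\rangle^{2j}\le\sum_{l=1}^N\langle v,p_l\rangle^{2j}.$$

For $v$ uniform on the unit sphere of $u^\perp$, each summand has mean at most $(2j-1)!!/(n-1)^j\le(j/(n-1))^j$. Thus some $v$ satisfies

$$\max_{p\in\Omega}\langle v,p\rangle^2\le\frac{27e}4\cdot\frac j{n-1}\le27e\,\frac Kn\ln\frac{en}K\le\zeta_{K,n}^2 .\qquad\square$$

### A.3 Completing the hard pool

**Lemma 3.** *Suppose that either* (i) *$K\le n$ and $\zeta=\zeta_{K,n}$, or* (ii) *the $H_k$ are positive definite with a common eigenvector and $\zeta>0$ is arbitrary. Then there are orthonormal $u,v$ with the following property.*

*Let $b,\bar a,\tau>0$, and let $Z$ be a finite set of candidates with features $av+bu$, where $|a|\le\bar a$. Then some finite $S$ with features in*

$$X=u^\perp\ \cup\ \big\{\sqrt{1+\tau}\,(bu+p):\ p\perp u,\ \|p\|\le\zeta\bar a\big\}$$

*is everywhere complete for $S\cup Z$. Every run on examples with features in $X$ satisfies*

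$$\Big|\frac d{dt}\langle u,\theta\rangle\Big|\le(1+\tau)\,b\,(b+\zeta\bar a)\,\|\theta_0\|. \tag{4}$$

*Proof.* Inequality (4) holds because $|\langle x,u\rangle|\,\|x\|\le(1+\tau)b(b+\zeta\bar a)$ on $X$.

*Step 1: choice of $u$ and $v$.* For unit $p$, let $F(p)$ be the closure of $\{H^{-1}p/\|H^{-1}p\|:H\in\mathcal H\}$. Define $F'(p)$ in the same way from $Hp$. Both maps are lower semicontinuous, with nonempty compact values in the sphere. By the theorem of Fort (1951), each such map is continuous on a residual set.

In case (i), choose $u$ where both maps are continuous, and take $v$ from Lemma 2. In case (ii), the trace-one members of $\mathcal H$ lie in a compact set of positive definite matrices, so both maps are continuous everywhere. There we take the common eigenvector as $u$, and any unit $v\perp u$.

The set $\mathcal N=\{p:|\langle v,p\rangle|\le\zeta\|Pp\|\}$ is closed. It is invariant under multiplication by real scalars and under adding multiples of $u$. In both cases it contains $H^{-1}u$ for all $H\in\mathcal H$. It therefore also contains

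$$Hu=\lim_{t\downarrow0}\frac{u-(I+tH)^{-1}u}{t}.$$

Hence $F(u)\cup F'(u)\subseteq\mathcal N$.

*Step 2: reduction to one pair.* Let $\Gamma$ be the closure of $\{(\theta,H\theta/\|H\theta\|):\|\theta\|=1,\ H\in\mathcal H\}$. It is compact, and $\langle\theta,g\rangle\ge0$ for all $(\theta,g)\in\Gamma$. Call $\langle x,\theta\rangle\langle x,g\rangle$ the *value* of $x$ at $(\theta,g)$.

We claim that for each $z\in Z$ and $(\theta,g)\in\Gamma$, some $x\in X$ has strictly larger value than $x_z$. Strict inequalities persist in a neighbourhood, so by compactness finitely many $x$ suffice for all $z$ and all of $\Gamma$. Let $S$ consist of these. Homogeneity in $\theta$ and the limit $q_0\to0$ then give (1). It remains to prove the claim.

Suppose first that $\lambda P\theta+\mu Pg\ne0$ for all $\lambda,\mu\ge0$ that are not both zero. Then $P\theta$ and $Pg$ are nonzero and not opposite in direction. The vector $P\theta/\|P\theta\|+Pg/\|Pg\|\in u^\perp$ has positive value, and a large multiple of it proves the claim.

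Otherwise some $\lambda\theta+\mu g$ is a multiple of $u$. It is nonzero because $\langle\theta,g\rangle\ge0$. Negating both $\theta$ and $g$ preserves $\Gamma$ and all values. After rescaling $\lambda,\mu$ we may thus assume

$$\lambda\theta+\mu g=u,\qquad\lambda,\mu\ge0. \tag{5}$$

*Step 3: under (5), both $\theta$ and $g$ lie in $\mathcal N$.* Take pairs of unit vectors $(\theta_l,g_l)\to(\theta,g)$ with $g_l=G_l\theta_l$ and $G_l\in\mathcal H$.

If $\lambda=0$, then $g=u$. Since $\theta_l\in F(g_l)$, continuity at $u$ gives $\theta\in F(u)$. If $\mu=0$, then likewise $\theta=u$ and $g\in F'(u)$.

If $\lambda,\mu>0$, put $R_l=(I+\frac\mu\lambda G_l)^{-1}$. Then $\lambda\theta_l=R_l(\lambda\theta_l+\mu g_l)$ and $\|R_l\|\le1$. So $\lambda\theta=\lim R_lu\in\mathcal N$, and $\mu g=u-\lambda\theta\in\mathcal N$.

*Step 4: beating $x_z=av+bu$ under (5).* The vectors $P\theta$ and $Pg$ are collinear. If both vanish, set $p=0$. Otherwise they span a line with a unit vector $p_0\in\mathcal N$, and we set $p=a\langle v,p_0\rangle p_0$. Then $\|p\|\le\zeta\bar a$, and $bu+p$ has the same inner products with $\theta$ and $g$ as $x_z$. If $x_z$ has positive value, $\sqrt{1+\tau}(bu+p)$ has strictly larger value.

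If not, we need only an element of $X$ with positive value. By (5),

$$\langle u,\theta\rangle=\lambda+\mu\langle\theta,g\rangle\ge0,\qquad\langle u,g\rangle=\mu+\lambda\langle\theta,g\rangle\ge0 .$$

If both are positive, take $p=0$. If $\langle u,\theta\rangle=0$, then $\lambda=0$ and $g=u$, and $p=\zeta\bar a\,\theta$ works. If $\langle u,g\rangle=0$, then $\theta=u$, and $p=\zeta\bar a\,g$ works. □

### A.4 Proof of Theorem 1(b,c)

(b) Fix $\alpha>0$ and a step function $a:[0,1]\to(0,\bar a]$. With $u,v$ from Lemma 3, start at $\theta_0=u+b\alpha v$. At time $t$, train on the candidate $a(t)v+bu$. Writing $y=b\varphi v+\psi u$, we get

$$\dot\varphi=-a(a\varphi+\psi),\qquad\dot\psi=-b^2(a\varphi+\psi),\qquad\Delta=2b^2\int_0^1(a\varphi+\psi)^2dt .$$

These equations involve neither $n$ nor $\mathbf H$. As $b\to0$, the ratio $\Delta/b^2$ tends to

$$J=2\int_0^1(a\varphi+1)^2dt,\qquad\text{where }\dot\varphi=-a(a\varphi+1),\quad\varphi(0)=\alpha. \tag{6}$$

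Let $S$ be given by Lemma 3. Using $1-t^2\le2(1-t)$ and (4), a run on $S$ of length $C$ has progress at most

$$b^2\alpha^2+1-\langle u,\theta(C)\rangle^2\le b^2\Big[\alpha^2+2C(1+\tau)\Big(1+\frac{\zeta\bar a}b\Big)\sqrt{1+b^2\alpha^2}\Big].$$

Choose $\tau$ and $b$ small, and then $\zeta$ small. The resulting upper bound on the share is arbitrarily close to

$$(\alpha^2+2C)/J. \tag{7}$$

The required bound on $\zeta$ is independent of $n$ and $\mathbf H$. In case (i) of Lemma 3 it holds once $K/n$ is small enough. In case (ii) it can always be met. It remains to choose $a$ and $\alpha$.

*Constant weights.* For constant $a$, equation (6) gives $J=(a\alpha+1)^2(1-e^{-2a^2})/a^2$. With $\alpha=2Ca$ and $t=2a^2$, the ratio (7) equals $Ct/((1+Ct)(1-e^{-t}))$. Its infimum is $s_{\rm fix}(C)$.

*Varying weights.* For $\delta>0$ put

$$\alpha^2=4C(2C-1)+\delta,\qquad\varphi(t)=\sqrt{\alpha^2-4C(2C-1)t},\qquad a(t)=\frac{2C-1}{\varphi(t)} .$$

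Then $a\varphi+1=2C$, the differential equation in (6) holds, and $J=8C^2$. The ratio (7) equals $s(C)+\delta/(8C^2)$. The function $a$ is continuous on $[0,1]$, and $J$ is continuous under uniform convergence of $a$. So step functions approach this ratio. Taking $\delta$ small proves (b).

(c) Apply Lemma 3(i) to the single candidate $v+bu$, with $\bar a=1$, $\tau=0.02$ and $b=\min\{\zeta/100,\,1/10\}$. Add to both $S$ and the pool an example $mv\in X$ with $m$ large. This preserves completeness.

Start at $\theta_0=u+v$ and train on the candidate for unit time. The $u$-coordinate becomes

$$1-\frac{b(1+b)(1-e^{-1-b^2})}{1+b^2}\in[\,1-1.1b,\ 1-0.63b\,].$$

Then train on $mv$ for unit time, which multiplies the $v$-coordinate by $e^{-m^2}$. For large $m$, this run has length $T=2$ and $\|\theta_0\|/2\le\|y(2)\|\le1-0.6b$.

A run on $S$ with as much progress must lower its $u$-coordinate by at least $0.6b$. By (4), that coordinate moves at speed at most $1.02\cdot1.01\sqrt2\,b\zeta<1.5\,b\zeta$. The length is therefore at least $0.4/\zeta=T/(5\zeta)$. □

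### A.5 Proof of Theorem 2

**Lemma 4.** *With probability at least $1-e^{-n}$, the following holds for all $\theta\ne0$ and all $p$. If $\langle H_k\theta,p\rangle\ge0$ for every $k$, then $p=\lambda\theta+p_\perp$ with $\lambda\ge0$, $p_\perp\perp\theta$ and $\|p_\perp\|\le\varepsilon\lambda\|\theta\|$.*

*Proof.* Let $\omega=\pi\varepsilon/4\le\pi/4$, so that $\tan\omega\le\varepsilon$. The assumptions force $K\ge24n$. Almost surely, any $n$ of the $h_k$ are linearly independent.

The hypothesis on $p$ places $\theta$ and $p$ in a common closed cell of the arrangement of hyperplanes $h_k^\perp$. This cell is a pointed cone. It is generated by extreme rays, each orthogonal to $n-1$ of the $h_k$.

There are at most $4\binom K{n-1}^2\le4(eK/n)^{2n}$ pairs of rays defined in this way. Condition on the vectors defining one pair. If its angle exceeds $\omega$, each of the remaining hyperplanes, of which there are at least $K/2$, independently separates it strictly with probability at least $\omega/\pi$. The probability that none does is at most $e^{-\omega K/(2\pi)}=(eK/n)^{-3n}$. So, except with probability $4(eK/n)^{-n}\le e^{-n}$, any two extreme rays of any cell make an angle at most $\omega$.

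The vectors within angle $\omega$ of a given vector form a convex cone. Applying this fact twice extends the angle bound to any two nonzero vectors of a cell, and in particular to $\theta$ and $p$. The case $p=0$ is trivial. □

Assume this event and fix a pool run with $\theta_0\neq0$. Define

$$W(t,\theta)=\{w\in W(S):\ \langle H_k\theta,(M_w-M_{\pi(t)})\theta\rangle\ge0\ \text{ for all }k\}.$$

This set is nonempty: combine the replications of the candidates with weights $\pi(t)$. It is compact and convex, and its graph is closed jointly in $(\pi(t),\theta)$.

The inclusion $\dot\theta\in\{-M_w\theta:w\in W(t,\theta)\}$ therefore has a right side with nonempty compact convex values, measurable in $t$, upper semicontinuous in $\theta$, and of linear growth. Such an inclusion has a solution on $[0,T]$ (Deimling, 1992, §5). A measurable selection of the weights makes this solution a run on $S$. It never vanishes, since it solves a linear equation.

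Apply Lemma 4 to $p=(M_{w(t)}-M_{\pi(t)})\theta$. This gives

$$\dot\theta=-M_{\pi(t)}\theta-\lambda(t)\theta-p_\perp(t),\qquad\|p_\perp(t)\|\le\varepsilon\lambda(t)\|\theta_0\|,$$

with $\lambda\ge0$ bounded and measurable. Put $\rho(t)=\exp(-\int_0^t\lambda)$ and $E=\theta-\rho y$. Then $E(0)=0$ and

$$\dot E=-(M_{\pi}+\lambda I)E-p_\perp .$$

The homogeneous propagator from time $t'$ to time $t$ has norm at most $\rho(t)/\rho(t')$. Variation of constants yields

$$\|E(t)\|\le\varepsilon\|\theta_0\|\int_0^t\lambda(t')\frac{\rho(t)}{\rho(t')}\,dt'=(1-\rho(t))\,\varepsilon\|\theta_0\| .$$

Thus $\theta(t)\in\rho(t)y(t)+(1-\rho(t))\mathcal B$, and the bound for convex $L$ follows. For $L=\|\cdot\|^2$, it shows that the progress is at least $\min\{\Delta,(1-\varepsilon^2)\|\theta_0\|^2\}\ge(1-\varepsilon^2)\Delta$. □

### A.6 Proof of Theorem 3

(a) Write $H=H_k$, $\|p\|_H^2=p^\top Hp$, $\theta=\theta(CT)$ and $\beta=(\kappa+1)/(2\sqrt\kappa)$. We may assume $\theta\ne0$. Cauchy–Schwarz and the Kantorovich inequality give

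$$\langle\theta,y(T)\rangle\le\|\theta\|_{H^{-1}}\|y(T)\|_H,\qquad\|\theta\|_H\|\theta\|_{H^{-1}}\le\beta\|\theta\|^2 .$$

Multiplying (3) by $\|\theta\|_H^2/\|\theta\|^2\le\lambda_{\max}(H)$, we obtain

$$\|\theta\|_H^2\le\beta\|\theta\|_H\|y(T)\|_H+\frac{\lambda_{\max}(H)\Delta}{8C}.$$

The first term on the right is at most $\frac12\|\theta\|_H^2+\frac12\beta^2\|y(T)\|_H^2$. Also $\lambda_{\max}(H)\Delta\le\kappa\|\theta_0\|_H^2$. Rearranging proves (a).

(b) Let $m=(\kappa+1)/2$ and $l=(\kappa-1)/2$, and set

$$H_1=I_2\oplus\begin{pmatrix}m&-l\\-l&m\end{pmatrix},\qquad H_2=(\kappa+1)I-H_1 .$$

Both matrices have extreme eigenvalues $1$ and $\kappa$. Let $S$ have features $2e_1$, $2e_2$ and $e_2+e_3$, and let the other candidate be $x_z=e_1+e_2$.

The payoff of $z$ is $(\theta_1+\theta_2)^2(1,\kappa)$. The equal mixture of $2e_1$ and $2e_2$ has payoff $(2\theta_1^2+2\theta_2^2)(1,\kappa)$. So $S$ is everywhere complete.

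Start at $(4\gamma,0,0,1)$ with $\gamma=l/m<1$, where $L_1\le m/2+8$. On a run on $S$, the pair $(\theta_2,\theta_3)$ solves a homogeneous linear equation and stays zero, while $\theta_4=1$. Hence $L_1\ge m/2$ throughout.

Long training on one example approaches the orthogonal projection onto its null hyperplane. Training in turn on $x_z$, $2e_1$, $e_2+e_3$ and $2e_2$ therefore approaches the points

$$(2\gamma,-2\gamma,0,1),\quad(0,-2\gamma,0,1),\quad(0,-\gamma,\gamma,1),\quad(0,0,\gamma,1).$$

At the last point, $L_1=(m^2-l^2)/(2m)=\kappa/(\kappa+1)$. □

### A.7 Proof of Proposition 1

Put $\delta=\alpha^2$ and $m=2/\delta$. Let $S$ contain two examples with features $(m,0)$ and labels $\pm m\delta$, and one with features $(0,m)$ and label $m(1-\delta)$. The candidate $z$ has features $(1,1)$ and label $1$.

With $t=\theta_1+\theta_2$, the payoff of $z$ is $t(t-1)$. The best payoff in $S$ is

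$$m^2\max\{\theta_1^2+\delta|\theta_1|,\ \theta_2(\theta_2-1+\delta)\}.$$

We check completeness in three cases.

- If $0\le t\le1$, the payoff of $z$ is non-positive.
- If $t<0$, one coordinate is at most $t/2$. Since $1-\delta\ge\delta$, the best payoff is at least $m^2(t^2/4+\delta|t|/2)\ge t^2+|t|$.
- If $t>1$, then $\theta_1\ge\delta t/2$ or $\theta_2\ge(1-\delta/2)t$. In the second case, $\theta_2\ge t/2$ and $\theta_2-1+\delta\ge\delta t/2$. Either way the best payoff is at least $t^2$.

Start at $(\alpha,1)$. Every run on $S$ keeps $\theta_2\ge1-\delta$, so its progress is at most $\alpha^2+2\delta=3\alpha^2$. Training on $z$ converges to $(\alpha/2,\,1-\alpha/2)$, where the progress is $\alpha+\alpha^2/2$. A sufficiently long finite run therefore makes progress at least $\alpha$. □
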